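\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{Reed--Muller Codes Achieve the Normal Approximation\\ on Every BMS Channel Other Than the BSC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how close to capacity Reed--Muller (RM) codes can operate on binary memoryless symmetric (BMS) channels under optimal decoding. Suppose the channel has capacity $C$ and dispersion $V$ and is not equivalent to a binary symmetric channel (BSC). We show that an RM code of length $N$ and rate $R$ has block-error probability $Q(\sqrt{N/V}(C-R))+O(N^{-c})$, uniformly over compact sets of such channels. Up to the error term, no code does better. For all BMS channels, including the BSC, and rates bounded away from zero and one bit, we show that a gap to capacity of $2^{-\Omega(\sqrt{\log N})}$ suffices for vanishing block error. The proof moves the channel toward the BSC at constant capacity and shows that, somewhere along the way, the decoder learns either almost all code bits or almost none.
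\end{abstract}

\begin{IEEEkeywords}
Channel dispersion, extrinsic MMSE, finite blocklength, MAP decoding, Reed--Muller codes.
\end{IEEEkeywords}

\section{Introduction}

Reed--Muller (RM) codes date from 1954, but their ability to reach the Shannon limit was established only recently. Kudekar et al.~\cite{KKM} settled the binary erasure channel (BEC). Reeves and Pfister~\cite{RP} then treated every binary memoryless symmetric (BMS) channel. They showed that, at a rate $R$ below the capacity $C$, an RM code of length $N=2^m$ has bit-error rate $O(\ln m/(\sqrt m\,(C-R)))$.

That bound needs a gap to capacity larger than $\ln m/\sqrt m$. The best codes need only a gap of order $N^{-1/2}$, and their error probability follows the normal approximation~\cite{PPV}. We prove that RM codes do equally well, except possibly on the binary symmetric channel (BSC). Below, $P_B$ is the block-error probability under maximum-a-posteriori (MAP) decoding, $V$ is the channel dispersion, and $Q$ is the Gaussian tail function. The perfect and useless channels count as BSCs. The topology on channels is given in Section~\ref{sec:bg}.

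\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\cK$ be a compact set of BMS channels that contains no BSC. For all $m\ge m_0(\cK)$, all $0\le r\le m$ and every channel in $\cK$, the code $\mathrm{RM}(r,m)$ satisfies
\[
\Big|P_B-Q\big(\sqrt{N/V}\,(C-R)\big)\Big|\le N^{-c}.
\]
\end{thm}

In particular, on these channels the bit and block error probabilities vanish whenever $\sqrt N(C-R)\to\infty$. Since RM rates are spaced about $m^{-1/2}$ apart, the uniformity matters: it describes the waterfall of one code as the channel varies.

For the BSC we prove less. Theorem~\ref{thm:gap} shows that, on every BMS channel and at rates bounded away from zero and one bit, a gap of $2^{-c\sqrt m}$ gives $P_B\le N^{-10}$. Here $c$ depends on the range of rates.

Vanishing block error below capacity was first proved for BMS channels by Abbe and Sandon~\cite{AS}. Further capacity proofs appear in~\cite{ASSV,Pf}, and Pfister~\cite{Pf} obtains block error $\exp(-2^{\Omega(\sqrt m)})$ at a fixed gap. These bounds do not reach gaps below $m^{-1/2}$. Building on Tillich and Z\'emor~\cite{TZ}, Hassani et al.~\cite{HKOPU} showed that the block-error transition on the BEC and BSC has width $N^{-1/2+o(1)}$, without locating it. The closest earlier result is due to Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU}, who prove that the gap is $N^{-1/2+o(1)}$ on the BEC. Theorem~\ref{thm:main} covers noisy channels and gives the exact second-order term, also for the BEC.

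\subsection{Primary Contributions and Overview}

Call the extrinsic estimate of a code bit \emph{soft} if it is far from $\{0,\pm1\}$. Moving the channel toward the BSC at constant capacity raises the conditional entropy of the codeword in proportion to the amount of softness. Hence soft estimates are rare on some channel close to the given one. We show that the determined bits then split the code almost into a direct sum, which an RM code permits only trivially. The steps are as follows.
\begin{itemize}
\item Lemma~\ref{lem:steep} shows that the extrinsic minimum mean-squared error (MMSE) has a very steep transition on the BSC. This gives a first bound on the gap.
\item Lemma~\ref{lem:flow} derives the all-or-nothing property, using a measure-preserving flow that refreshes the outputs of the bits that are not soft.
\item Lemma~\ref{lem:area} converts this property into the exact dispersion.
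\item Lemmas~\ref{lem:poly} and~\ref{lem:list} improve the precision and pass to block error.
\end{itemize}

Several ingredients are borrowed. The extrinsic MMSE, its moment expansions, and the small influence of a subspace come from~\cite{RP}. The area $\cA$ below is an analogue of the threshold variance in~\cite{HKMU}. Lemma~\ref{lem:foot} is a standard leading-monomial argument related to Wei's weight hierarchy~\cite{Wei}. Lemma~\ref{lem:count} uses the method of Kaufman, Lovett and Porat~\cite{KLP}, whose bounds were applied to block error in~\cite{KKM2,AS}. Lemma~\ref{lem:smooth}(i) is a strict form of Mrs.~Gerber's lemma~\cite{WZ}. Lemma~\ref{lem:poinc} is in the spirit of~\cite{Tal,TZ}. The flow adapts the rotation argument of Maurey and Pisier~\cite{Pis}, and conditioning to obtain a near-product law recalls Eldan's work~\cite{El}.

\subsection{Other Consequences}

The binary-input Gaussian channels with signal-to-noise ratio in a compact subset of $(0,\infty)$ form a set $\cK$ as above. Costello and Forney~\cite{CF} suggested that self-dual RM codes approach the Shannon limit on this channel. Theorem~\ref{thm:main} shows that they do so at the best possible speed, including the constant.

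\subsection{Open Problems}

Does Theorem~\ref{thm:main} hold for the BSC? Our proof needs a worse channel of the same capacity, and the BSC has none. The third-order term is also not determined here.

\subsection{Notation}

Entropies, rates and capacities are in nats. We write $h_b$ for binary entropy, $h$ for differential entropy, and $x_\pm=\max(\pm x,0)$. Products of vectors are entrywise, and $Y_{\sim i}$ omits coordinate $i$. A rate is \emph{moderate} if it lies in $[\alpha,\ln2-\alpha]$ for a fixed $\alpha>0$. Constants may depend on $\alpha$ and $\cK$ unless called absolute. Throughout, $m$ is sufficiently large.

\section{Reed--Muller Codes}

\subsection{Background}

The code $\mathrm{RM}(r,m)$ consists of the evaluations on $\mathbb F_2^m$ of the polynomials of degree at most $r$. It is doubly transitive, has minimum distance $2^{m-r}$, and has dual $\mathrm{RM}(m-r-1,m)$. At moderate rates, $r=m/2+O(\sqrt m)$.

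Let $U$ be a subspace of codimension $j\le\sqrt m$. Restricting all codewords to $U$ gives $\mathrm{RM}(r,m-j)$, and the codewords supported on $U$ form $\mathrm{RM}(r-j,m-j)$. By Pascal's rule and $\binom nk\le2^n/\sqrt n$, their respective rates $R^+$ and $R^-$ are within $j/\sqrt m$ of $R$.

\subsection{Subcodes and Low-Weight Words}

Let $R_t$ be the rate of $\mathrm{RM}(t,m)$, and let $\kappa_t(A)$ be the logarithm of the number of its codewords supported on $A$. Write $\kappa=\kappa_r$. These set functions are supermodular, and adding one point increases them by at most $\ln2$.

\begin{lem}\label{lem:foot}
For every $A$ and all $t<t'<t''$,
\begin{align}
\kappa_{t'}(A)-\kappa_t(A)&\le\frac{R_{t'}-R_t}{R_{t''}-R_{t'}}\,\kappa_{t''}(A),\label{eq:layers}\\
R|A|-\kappa(A)&\ge\min(R,\ln2-R)\,\frac{|A|(N-|A|)}{mN}.\label{eq:surface}
\end{align}
\end{lem}

\begin{lem}\label{lem:count}
For each $b\in(0,1/2)$ there is $b'\in(0,0.1)$, depending only on $b$, such that every long RM code of moderate rate satisfies
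\[
\sum_{0<|x|\le N^{1-b}}\exp(-N^{-b'}|x|)\le\exp(-N^{0.3}).
\]
The sum is over codewords, and $|x|$ denotes Hamming weight.
\end{lem}

Both lemmas are proved in Section~\ref{sec:proofs}.

\section{Background}\label{sec:bg}

\subsection{Binary Memoryless Symmetric Channels}

Inputs lie in $\{\pm1\}$, and we replace each output by the posterior mean of a uniform input. A BMS channel is then a symmetric probability measure $W$ on $[-1,1]$, and input $x$ produces the output law $(1+xy)W(dy)$. Thus $Y=XZ$, with noise $Z$ independent of $X$. The channel is a BSC exactly when $|y|$ is constant. We have $C=\E\ln(1+Z)$ and $V=\Var\ln(1+Z)$, and $\E|\ln(1+Z)|^3$ is bounded by an absolute constant. Define
\[
\phi(t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\qquad J_W(\mu)=\int\phi(\mu y)\,W(dy).
\]
Then $\phi'=\artanh$ and $C=J_W(1)$.

Channels carry the topology of weak convergence, metrized by the Wasserstein distance. Both $C$ and $V$ are continuous. Call a compact set \emph{admissible} if it contains no BSC. On such a set, $C$ is moderate and $V$ is bounded away from zero. Small closed neighborhoods of admissible sets are admissible.

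\subsection{Extrinsic Estimates and Entropy}

Let $X$ be uniform on the code $\mathcal C$. The output has density $f(y)=|\mathcal C|^{-1}\sum_{x\in\mathcal C}\prod_i(1+x_iy_i)$ with respect to $W^N$. Put
\[
\imath=\sum_i\ln(1+Z_i),\qquad\Psi=\ln f(Y),\qquad\Phi=-\ln\Prb(X\mid Y)=NR-\imath+\Psi.
\]
Let $H=\E\Phi=H(X|Y)$, $D=\E\Psi$ and $G=\min(H,D)$. Degrading the channel increases $H$ and decreases $D$. The definitions and Pinsker's inequality give
\begin{equation}\label{eq:HD}
H-D=N(R-C),\qquad P_B\le H,\qquad\E\Psi_-\le\min(1,\sqrt D).
\end{equation}

The extrinsic estimate is $\mu_i=\E[X_i|Y_{\sim i}]$. Its law does not depend on $i$. The extrinsic MMSE and the \emph{softness} are
\[
M=1-\E\mu_i^2,\qquad\theta=\E[\mu_i^2(1-\mu_i^2)].
\]
For a codeword $x$, we have $f(xy)=f(y)$ and $\mu_i(xy)=x_i\mu_i(y)$. Hence $\Phi$, $\Psi$ and $g_i=X_i\mu_i$ are functions of $Z$. If $f_{\sim i}$ is the density of $Y_{\sim i}$, then
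\begin{equation}\label{eq:cavity}
f=f_{\sim i}\,(1+\mu_iy_i),\qquad D=\E\ln f_{\sim i}+\E J_W(\mu_i).
\end{equation}
This remains true when the coordinates use different channels, and only the last term depends on the $i$-th channel.

\section{Preliminary Results}

\subsection{Channels of Equal Capacity}

Suppose $W$ and $W'$ have equal capacity and $J_{W'}\ge J_W$. Changing one coordinate at a time in~\eqref{eq:cavity} shows that $H$ and $D$ are at least as large on $W'$ as on $W$.

\begin{lem}\label{lem:smooth}
(i) The BSC $B$ with the same capacity as $W$ satisfies $J_B\ge J_W$. On an admissible set, $J_B(\mu)-J_W(\mu)\ge c\mu^2(1-\mu^2)$.

(ii) For $W$ in an admissible set and small $\lambda>0$, there is a channel $W'$ of the same capacity such that $J_{W'}(\mu)-J_W(\mu)\ge\lambda^2\mu^2(1-\mu^2)$. It is supported on $[-1+\lambda^3,1-\lambda^3]$, where its density lies between $\lambda^{5/2}$ and $\lambda^{-3}$. Its distance from $W$ and the change in dispersion are $O(\lambda)$.
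\end{lem}
\begin{proof}See Section~\ref{sec:proofs}.\renewcommand{\qedsymbol}{}\end{proof}

\subsection{Linear Codes on BMS Channels}

A \emph{quantization} on a set $U$ is a finitely valued vector $S=(S_i)_{i\in U}$ whose entries are drawn independently, given $Y$, from a sign-symmetric kernel applied to $\mu_i$. We require a nonzero $S_i$ to have the sign of $\mu_i$. Write $|S|$ for the vector of magnitudes and $A_0=\{i\in U:S_i=0\}$.

\begin{lem}\label{lem:gauge}
Let $A\subseteq U$ be determined by $|S|$, and let $T$ be the class of $X_U$ modulo the codewords supported on $U$. Then
\begin{align}
I\big(S;Y_U\,\big|\,|S|,S_{U\setminus A},Y_{U^c}\big)&\ge\E[\kappa(A)-\kappa(A\cap A_0)],\label{eq:ga}\\
H(X_U\mid T,Z_U,Y_{U^c},S)&\le\E\kappa(A_0).\label{eq:gb}
\end{align}
\end{lem}
\begin{proof}
Since $Y$ and $|S|$ determine $S$, the left side of~\eqref{eq:ga} is a conditional entropy of $S$. The conditional law of $S$ is invariant under the codewords supported on $A$, and each orbit has size $e^{\kappa(A)-\kappa(A\cap A_0)}$. In~\eqref{eq:gb}, two candidates for $X_U$ differ by a codeword supported on $U$. They give the same signs of $\mu_i$ on $U\setminus A_0$, so that codeword is supported on $A_0$.
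\end{proof}

\begin{lem}\label{lem:list}
Fix $b\in(0,1/2)$ and let $R$ and $C$ be moderate. Erase each output independently with probability $\eta$, and compute from the result a list $\mathcal L$ of at most $e^\ell$ codewords. If $\ell\ge N^{0.1}$ and $\eta N\ge\ell N^{2b}$, then on the original channel $P_B\le\Prb(X\notin\mathcal L)+N^{-20}$.
\end{lem}
\begin{proof}
The Bhattacharyya parameter $z$ is at most $1-C/2$. Draw $X'$ from the posterior given $Y$, independently of the erasures, and put $d=N^{1-b}$. By the Bhattacharyya bound and Lemma~\ref{lem:count}, the distance from $X$ to $X'$ lies in $(0,d)$ with probability at most $e^{-N^{0.3}}$. With probability at most $e^{-\eta d/8}$, it is at least $d$ but fewer than $\eta d/2$ of the differences are erased.

In the remaining case with $X\ne X'$, one word has likelihood at least that of the other on the erased outputs. Given $X$ and the erased set, those outputs are independent of $\mathcal L$. By exchangeability, this case occurs with both words in $\mathcal L$ with probability at most $2e^\ell z^{\eta d/2}$. Hence $\Prb(X\ne X',\ X,X'\in\mathcal L)\le N^{-40}$.

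Let $p$ be the posterior mass of $\mathcal L$ and $p^*$ the largest posterior probability. The last event has conditional probability at least $(p-p^*)_+^2$. Thus $\E p^*\ge\E p-N^{-20}$.
\end{proof}

\subsection{A Poincar\'e Inequality}

Let $Z$ have i.i.d.\ two-valued entries, each value having probability at least $\delta$. Form $Z^{(k)}$ by flipping entry $k$, and $Z^\tau$ by resampling each entry with probability $\tau\le1/2$.

\begin{lem}\label{lem:poinc}
For a function $F$ with values in $[0,1]$ and $t\ge1$,
\[
\E|F-\E F|\le\frac{O(1)}{\delta\sqrt\tau}\Big(\E\max_k|F(Z)-F(Z^{(k)})|+t\,\E|F(Z)-F(Z^\tau)|+e^{-t}\Big).
\]
\end{lem}
\begin{proof}See Section~\ref{sec:proofs}.\renewcommand{\qedsymbol}{}\end{proof}

\section{Proof of Main Result}

\subsection{A First Bound on the Gap}

\begin{lem}\label{lem:steep}
There is $\epsilon=\epsilon(\alpha)>0$ such that the following holds at moderate rates. If the BSC with crossover probability $\delta$ has $|C-R|\le\epsilon$ and $v=M(1-M)\ge N^{-12}$, then $dM/d\delta\ge2^{\epsilon\sqrt m/10}\,v$.
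\end{lem}
\begin{proof}
Take $\epsilon\le\alpha/2$, so that $\beta=1-2\delta$ stays in a compact subset of $(0,1)$. Here $J(\mu)=\phi(\beta\mu)$. The constants below do not depend on $\epsilon$. Put $\cI=\sum_k\E(g_i(Z)-g_i(Z^{(k)}))^2$. Flipping each output with a small probability $t$ raises $M$ by $t\cI+o(t)$, so $dM/d\delta=\cI/\beta$.

Let $U$ have codimension $j=\lfloor\epsilon\sqrt m\rfloor$. Set $n=|U|$, $\ell=\lfloor2^{j/4}\rfloor$ and $\zeta=v/\ell$. We assume $\cI\le\sqrt\ell\,v$ and derive a contradiction.

\emph{Step 1: The outputs on $U$ are nearly independent given the estimates.} Quantize $\mu_i$, for $i\in U$, to a neighboring point $s\in\ell^{-1}\mathbb Z$ with probability $\cos^2(\frac\pi2\ell(\mu_i-s))$. The vector of square roots of these probabilities is $\frac\pi2\ell$-Lipschitz in $\mu_i$. For a binary input with output laws $P_0,P_1$, the mutual information is at most $\|\sqrt{P_0}-\sqrt{P_1}\|_2^2$, and this quantity is subadditive over products. By double transitivity, $I(Y_k;S|Y_{\sim k})\le3\ell^22^{-j}\cI\le3\zeta$ for $k\in U$. Therefore
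\begin{equation}\label{eq:low}
H(Y_U|S,Y_{U^c})\ge\sum_{k\in U}H(Y_k|S,Y_{\sim k})\ge n\big(\ln2-\E J(\mu_i)-3\zeta\big).
\end{equation}

Apply~\eqref{eq:ga} with $A=U$, together with $\kappa(A_0)\le R^-|A_0|$, which follows from~\eqref{eq:surface}. This gives $\Prb(S_i\ne0)=O(1-M)$. The quantizer satisfies
\[
\Prb(S_i\ne0|\mu_i)\ge\min(1,\ell^2\mu_i^2),\qquad\E[(S_i-\mu_i)^2|\mu_i]\le4\operatorname{dist}(\mu_i,\ell^{-1}\mathbb Z)^2.
\]
Thus $\E(S_i-\mu_i)^2$ is both $O((1-M)/\ell^2)$ and $O(M/\ell)$, and so is $O(\zeta)$. Let $\Pi(y|S)=\prod_{i\in U}(1+S_iy_i)/2$. Since $S_i$ is independent of $Y_i$ given $Y_{\sim i}$, \eqref{eq:low} yields
\[
\mathcal D:=\E\ln\frac{\Prb(Y_U|S,Y_{U^c})}{\Pi(Y_U|S)}=O(\zeta n).
\]

\emph{Step 2: Soft bits do not enlarge the undetermined subcode.} One flip changes $\artanh\mu_i$ by at most $L=2\artanh\beta$. Let $\gamma=(C+J(\tanh4L))/2$ and $\gamma'=C-\gamma>0$. Define
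\[
\Omega(B)=\max_{A\subseteq B}(\kappa(A)-\gamma|A|),\qquad B_k=\{i\in U:|\mu_i|\le\tanh kL\}.
\]
Then $A_0\subseteq B_1\subseteq B_3\subseteq B^*:=\{i:|S_i|\le\tanh4L\}$. Let $A$ attain $\Omega(B^*)$. We bound the mutual information in~\eqref{eq:ga} by using, as reference law for $Y_U$, the law $\Pi$ with its factors on $A$ made uniform. This gives
\[
\E[\kappa(A)-\kappa(A\cap A_0)]\le\mathcal D+\E\sum_{i\in A\setminus A_0}\ln(1+S_iY_i).
\]
Under $\Pi$, the summands are independent and bounded, with means $J(S_i)\le\gamma-\gamma'$. By Hoeffding's lemma and the variational formula for relative entropy, the last expectation is at most $\gamma\E|A\setminus A_0|+O(\mathcal D)$. Hence
\begin{equation}\label{eq:hyst}
\E[\Omega(B_3)-\Omega(A_0)]=O(\zeta n).
\end{equation}
For small $\epsilon$ we have $R^--\gamma\ge\gamma'/2$. Also, $\Omega(B_2)\ge(R^--\gamma)n-|U\setminus B_2|$ and $\Omega(A_0)\le(R^--\gamma)|A_0|$. Since $\Prb(S_i\neq0)\ge1-M$, \eqref{eq:hyst} implies
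\begin{equation}\label{eq:hard}
\Prb(i\notin B_2)\ge c(1-M),\qquad i\in U.
\end{equation}

\emph{Step 3: The undetermined subcode is large.} Let $p=1-\beta^2$ and $\nu_i=(1-|\mu_i|)/2$. We have $2J'(1)\ge\ln(1/p)+\beta^2$. So there is a constant $s>0$ such that $C-J(\mu_i)\ge\nu_i(\ln(1/p)+\beta^2/2)$ whenever $|\mu_i|\ge1-2s$. Let $B=\{i:|S_i|\le1-s\}$ and $E=\{i\in U\setminus B:X_iS_i<0\}$. Given $\mu_i$ and $S_i$, a point outside $B$ lies in $E$ with probability $\nu_i$. Considering $A_0$, $B\setminus A_0$ and $U\setminus B$ separately gives
\[
n\E[C-J(\mu_i)]\ge\ln(1/p)\E|E|+\gamma\E|A_0|+c\,\E|B\cup E|.
\]
On the other hand, $Y_U=X_UZ_U$, \eqref{eq:low} and~\eqref{eq:gb} give
\[
n\E[C-J(\mu_i)]\le H(T|S)+\E\kappa(A_0)+3\zeta n.
\]

To bound $H(T|S)$, let $\mathcal R$ contain each point of $U$ independently with probability $p$, and put $E'=B\cup E\cup\mathcal R$. Comparison with the law of $B\cup\mathcal R$ gives $I(X_U;E'|S)\le\ln(1/p)\E|E|$. The pair $(S,E')$ determines $X_U$ outside $E'$. Hence $H(T|S,E')\le\E[\kappa^U_r(E')-\kappa^U_{r-j}(E')]$, where the superscript refers to RM codes on $U$.

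The BEC with erasure probability $p$ has capacity $\beta^2\ln2$, which exceeds $C$ by a constant. Choose $r''$ so that $\mathrm{RM}(r'',m-j)$ has rate in the middle third of the interval between these capacities. At a fixed gap, RM codes have block error $\exp(-2^{c\sqrt m})$ or less~\cite[Theorem~1.1]{Pf}, so $\E\kappa^U_{r''}(\mathcal R)\le\zeta$. Now~\eqref{eq:layers} gives $H(T|S,E')\le O(\epsilon)(\E|B\cup E|+\zeta)$. Since $\E|B\cup E|\ge nM/4$, a small enough $\epsilon$ yields
\begin{equation}\label{eq:large}
\E\Omega(A_0)\ge cMn.
\end{equation}

\emph{Step 4: The contradiction.} Let $A_t(B)$ be the largest maximizer of $\kappa(A)-t|A|$ over $A\subseteq B$. By supermodularity, it exists and increases with $B$. Put
\[
F_i(B)=\int_\gamma^{\ln2}\mathbf 1\{i\in A_t(B)\}\,dt.
\]
This is increasing in $B$ and vanishes for $i\notin B$. Differentiating the maximum in $t$ shows that $\sum_iF_i(B)=\Omega(B)$. Consequently $\sum_i|F_i(B)-F_i(B')|\le|B\triangle B'|$.

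Regard $F_i=F_i(B_2)$ as a function of $Z$. For every $k$ we have $B_1(Z)\subseteq B_2(Z^{(k)})\subseteq B_3(Z)$. Thus~\eqref{eq:hyst} gives $\sum_i\E\max_k|F_i(Z)-F_i(Z^{(k)})|=O(\zeta n)$. The same inclusions hold for $Z^\tau$, except at points where $g_i$ changes by at least a constant. The Fourier expansion gives $\E(g_i(Z)-g_i(Z^\tau))^2\le\tau\cI$. With $\tau=\ell^{-3/2}$, it follows that $\sum_i\E|F_i(Z)-F_i(Z^\tau)|=O(\zeta n)$. Lemma~\ref{lem:poinc} with $t=m^2$ now gives
\[
\sum_i\E|F_i-\E F_i|=O(m^2\ell^{-1/4}vn)=o(vn).
\]
But the left side is at least $\Prb(i\notin B_2)\,\E\Omega(B_2)\ge cvn$, by~\eqref{eq:hard} and~\eqref{eq:large}.
\end{proof}

\begin{thm}\label{thm:gap}
There is $c=c(\alpha)>0$ such that every long RM code of moderate rate has $G\le N^{-10}$ on every BMS channel with $|C-R|\ge2^{-c\sqrt m}$. If also $C>R$, then $P_B\le N^{-10}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:smooth}(i), it suffices to treat the BSC. The chain rule gives $H\le Nh_b(M/2)$ and $D\le N(1-M)$. Put $\eta=2^{-\epsilon\sqrt m/20}$. Integrating Lemma~\ref{lem:steep} shows that the values of $\delta$ with $|C-R|\le\epsilon$ and $v\ge N^{-12}$ form an interval of length $o(\eta)$.

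So $v<N^{-12}$ at some point with $C-R\in[\eta/2,\eta]$. There $1-M\ge\eta/2$ by~\eqref{eq:HD}, whence $M\le2N^{-12}$ and $H\le N^{-10}$. Likewise $v<N^{-12}$ at some point with $R-C\in[\eta/2,\eta]$. There $h_b(M/2)\ge\eta/2$, whence $D\le N^{-10}$. Monotonicity extends both bounds to larger gaps.
\end{proof}

\subsection{Rare Soft Estimates Force All or Nothing}

Let $1/N\le\lambda\le1/m$. Call a channel \emph{smooth} if it is supported on $[-1+\lambda^3,1-\lambda^3]$ with density between $\lambda^4$ and $\lambda^{-4}$. Write $x\lesssim y$ for $x\le\lambda^{-O(1)}y$, with an absolute exponent. This notation absorbs powers of $m$. In particular, $h_b(p)\lesssim p+N^{-10}$.

Let $\dd(\mu)$ be the distance from $\mu$ to $\{0,\pm1\}$, so that $\E\dd(\mu_i)^2=O(\theta)$. For a new parameter $\epsilon\in(0,1/4)$, define
\[
\cE=\sum_{k\ne i}\E\Big[\mathbf 1\{\dd(\mu_k)\le\epsilon^2\}\Big(\frac{\partial\mu_i}{\partial Y_k}\Big)^2\Big],\qquad\Upsilon=\frac1N\sum_k\E[\mu_i^2(1-\mu_k^2)].
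\]
By transitivity, summing over $i$ for fixed $k$ also gives $\cE$.

\begin{lem}\label{lem:flow}
For a smooth channel, a moderate rate and $1/N\le s\le\epsilon^8$,
\[
\Upsilon\lesssim e_s:=\theta/s+s\cE+N^{-10}.
\]
\end{lem}
\begin{proof}
Let $\mathbb T=[-\frac12,\frac12)$ be the circle, and let $y(\varphi)$ be the quantile of $W$ at $2|\varphi|$. Then $|y'|\lesssim1$ and $y(\varphi+\frac12)=-y(\varphi)$. We may write $Y_i=y(\varphi_i)$, where $\varphi_i$ has density $1+X_iy(\varphi_i)$ given $X$. The vector $\varphi$ has density $f(Y)$ on $\mathbb T^N$.

Quantize on all coordinates: put $S_i=\operatorname{sign}\mu_i$ with probability $\sin^2\varrho(|\mu_i|)$, and $S_i=0$ otherwise. Here $\varrho$ is $0$ below $1/3$, is $\pi/2$ above $2/3$, and is linear in between. Set $\xi_i=\int_0^{\varphi_i}(1+S_iy)\in\mathbb T$. Let $\cN$ be an independent vector of Gaussians of variance $s$, reduced modulo one. Steps 1 and 2 will show that
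\begin{equation}\label{eq:flat}
-h(\xi|S)\lesssim Ne_s.
\end{equation}

\emph{Step 1: Adding $\cN$ changes the entropy little.} Since the $\cN_k$ are independent,
\[
h(\xi+\cN|S)-h(\xi|S)=I(\cN;\xi+\cN|S)\le\sum_kI(\cN_k;\xi_k+\cN_k|S,\varphi_{\sim k}).
\]
Given $(S,\varphi_{\sim k})$, the density $p$ of $\xi_k$ is proportional to
\[
\frac{1+\mu_kY_k}{1+S_kY_k}\prod_{i\ne k}\Prb(S_i|\mu_i).
\]
Given $\varphi$, the scores $\partial_{\mu_i}\ln\Prb(S_i|\mu_i)$ are independent and centered, with bounded variance. So the Fisher information $\mathcal F$ of $p$ satisfies
\[
\E[\mathcal F|\varphi_{\sim k}]\lesssim\E\Big[(\mu_k-S_k)^2+\sum_{i\ne k}\Big(\frac{\partial\mu_i}{\partial Y_k}\Big)^2\,\Big|\,\varphi_{\sim k}\Big]\lesssim N.
\]
When $\dd(\mu_k)\le\epsilon^2$, we bound the entropy increase by $s\mathcal F/2$, using de Bruijn's identity. Otherwise we bound it by $\ln\max p\le2\ln(1+\sqrt{\mathcal F})$. The second case has probability $O(\theta/\epsilon^4)$. Thus each term of the sum is $\lesssim e_s$.

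\emph{Step 2: The vector $\xi+\cN$ is nearly uniform given $S$.} Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals one where $\dd\le\epsilon^2/2$ and zero where $\dd\ge\epsilon^2$. Draw independent velocities $w_k$ uniformly from $[-\frac12,\frac12]$, and solve
\[
\dot\varphi_k=\frac{w_k\,\chi(\mu_k)}{1+\mu_kY_k},\qquad0\le t\le1.
\]
By~\eqref{eq:cavity}, $f\dot\varphi_k$ does not depend on $\varphi_k$. Hence, for each fixed $w$, this Lipschitz flow preserves the law of $\varphi$. Quantize afresh at time one to obtain $(\xi^*,S^*)$, which has the same law as $(\xi,S)$.

At each time, $w$ is independent of $\varphi(t)$, so $\E\dot\mu_i^2\lesssim\cE$. For $|\mu_i|$ to visit $[\frac13,\frac23]$, it must start in $[\frac14,\frac34]$ or travel a distance $\frac1{12}$ within that interval. By Cauchy--Schwarz, a visit has probability $\lesssim\theta+\sqrt{\theta\cE}\lesssim e_s$. Let $\tau_i$ be the time spent with $\chi(\mu_i)<1$. Then $\E\tau_i=O(\theta/\epsilon^4)=O(\theta/\sqrt s)$. Call $i$ \emph{bad} if a visit occurs or $\tau_i>\sqrt s$. This has probability $p_0\lesssim e_s$.

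Put $\Delta=\xi^*-\xi-w$. If $i$ is not bad, then $S_i^*=S_i$, $|\mu_i(t)-S_i|=\dd(\mu_i(t))$ at all times, and
\[
\Delta_i=w_i\int_0^1\Big(\chi(\mu_i)\frac{1+S_iY_i}{1+\mu_iY_i}-1\Big)dt.
\]
It follows that $\E[\Delta_i^2;\ i\text{ not bad}]\lesssim\theta+\sqrt s\,\E\tau_i\lesssim\theta$. Conditioning on whether $i$ is bad gives
\[
I(\Delta_i;\Delta_i+\cN_i)\le h_b(p_0)-p_0h(\cN_i)+\frac{\E[\Delta_i^2;\ i\text{ not bad}]}{2s}\lesssim e_s.
\]
Also $H(S^*|S)\lesssim Ne_s$. The vector $\xi+w$ is uniform on $\mathbb T^N$ given $S$, so
\[
h(\cN)\le h(\xi+w,\,\xi^*+\cN\,|\,S)\le H(S^*|S)+h(\xi^*+\cN|S^*)+h(\Delta+\cN).
\]
Thus $-h(\xi+\cN|S)\lesssim Ne_s$, and~\eqref{eq:flat} follows.

\emph{Step 3: The code nearly splits along $A_0$.} We have $\E\ln(1+S_iY_i)=C\,\Prb(S_i\ne0)+O(\theta)$. Changing variables in~\eqref{eq:flat} therefore gives
\[
h(\varphi|S)\ge-C\,\E(N-|A_0|)-Ne',\qquad e'\lesssim e_s.
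\]
Lemma~\ref{lem:gauge}, with $U$ the full set of coordinates, supplies two upper bounds. Inequality~\eqref{eq:ga} gives $h(\varphi|S)\le-NR+\E\kappa(A_0)$. Next, $\varphi$ is a shift, determined by $X$, of a noise vector that determines $Z$ and has entropy $-NC$. So~\eqref{eq:gb} gives $h(\varphi|S)\le-NC+\E\kappa(A_0)$.

Use the first bound if $C\le R$ and the second if $C\ge R$. In both cases $\E[R|A_0|-\kappa(A_0)]\le Ne'$. By~\eqref{eq:surface}, $\E[|A_0|(N-|A_0|)]\lesssim N^2e_s$. Since $\E\big|\mu_i^2-|S_i|\big|=O(\theta)$, the lemma follows.
\end{proof}

\subsection{Bounds on the Entropy via an Area Identity}

Call a sequence $a=a(m)\in[N^{-0.1},2^{-m^{1/3}}]$ \emph{sufficient} if the following holds for every admissible set and all large $m$: whenever a channel in the set has $|Y_i|\le1-\sqrt a$ and $|C-R|=a$, we have $G\le N^{-10}$. By Theorem~\ref{thm:gap}, $a=2^{-m^{1/3}}$ is sufficient.

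\begin{lem}\label{lem:area}
There is an absolute $c_1>0$ such that, if $a$ is sufficient, then every channel $W$ in an admissible set with $|C-R|\le a/2$ satisfies
\[
H\le\E(NR-\imath)_++a^{c_1}\sqrt N.
\]
\end{lem}
\begin{proof}
Let $\lambda=a^{3c_1}$, $K=a^{-1/18}$ and $\epsilon=K^{-2}$, with $c_1$ small. Apply Lemma~\ref{lem:smooth}(ii) to $W$ to get $W'$, and again to $W'$ to get $W''$. Let $\nu$ be the uniform law on $[-\frac12,\frac12]$ minus the uniform law on $[-\frac14,\frac14]$, scaled so that $J_\nu(1)=1$. The first law is the second convolved with a random $\pm\frac14$. Hence $\int F\,d\nu\ge c\inf_{[-1/2,1/2]}F''$ for convex $F$. With $u_0=C-R$, define
\[
W_{\sigma,u}=(1-\sigma)W'+\sigma W''+(u-u_0)\nu,\qquad0\le\sigma\le1,\quad|u|\le2\lambda^3.
\]
These channels are smooth and lie in a fixed admissible set. They have capacity $R+u$ and dispersion $V+O(\lambda)$, where $V$ is the dispersion of $W$. The value of $H$ on $W$ is at most its value on $W_{\sigma,u_0}$. From now on, all quantities refer to $W_{\sigma,u}$, and unmarked integrals are over $u\in[-a,a]$.

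\emph{Step 1: Choice of $\sigma$.} Let $\cA=\int G$ and $\bar\cA=1+\cA\in[1,N]$. By~\eqref{eq:cavity} and Lemma~\ref{lem:smooth}, $\partial_\sigma\cA\ge\lambda^2N\int\theta$. Some $\sigma$ has $\partial_\sigma\ln\bar\cA\le\ln N$. Fix it, so that $\int\theta\lesssim\bar\cA/N$.

Next, $\partial_uD=N+\partial_uH=N\E J_\nu(\mu_i)$. The power series $J_\nu$ has positive, geometrically decaying coefficients that sum to one. Thus $\partial_uD\ge cN(1-M)$ and $-\partial_uH\ge NM$. Put $\omega=|u|+N^{-1/2}$. Integration by parts gives
\begin{equation}\label{eq:tails}
\int_{-a}^0\omega(1-M)\,du+\int_0^a\omega M\,du=O(\bar\cA/N).
\end{equation}

\emph{Step 2: Bits that are not soft have little influence.} Condition on all outputs except $Y_i$ and $Y_k$. Let $m_i,m_k$ be the means of $X_i,X_k$ and let $\varsigma$ be their covariance. Then
\[
\mu_k=m_k+\frac{\varsigma Y_i}{1+m_iY_i},
\]
and symmetrically for $\mu_i$, so $|\partial\mu_i/\partial Y_k|\lesssim|\varsigma|$. Let $\psi$ be the even $C^1$ function with $\psi(0)=0$, $\psi''=1$ where $\dd\le3\epsilon/\lambda^3$, and $\psi''=\epsilon$ elsewhere.

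If $|\varsigma|>\epsilon$, the event $\dd(\mu_k)\le\epsilon^2$ has conditional probability $\lesssim\epsilon$, because $Y_i$ has bounded density. If $|\varsigma|\le\epsilon$ and the event is possible, then $\psi''(\mu_k)=1$ for every value of $Y_i$. In both cases its probability is $\lesssim\inf_{Y_i}\psi''(\mu_k)$. The second derivative of $(1+m_iY_i)\psi(\mu_k)$ in $Y_i$ is $\varsigma^2\psi''(\mu_k)/(1+m_iY_i)^3$. Integrating against $\nu$ and summing over $i$ gives
\[
\cE\lesssim\partial_u\E\psi(\mu_k).
\]
The same computation with $\mu^2$ in place of $\psi$ shows that $M$ decreases in $u$.

Since $|\psi'|\lesssim\epsilon$ and $\psi(\mu)\le\mu^2$, we have $\psi(1)-\E\psi\lesssim\epsilon M$ and $\E\psi\lesssim\epsilon(1-M)+\theta$. Integrate by parts, using the first bound for $u>0$ and the second for $u<0$. By~\eqref{eq:tails}, $\int\omega^2\cE\lesssim(\epsilon+a)\bar\cA/N$. Lemma~\ref{lem:flow} with $s=K\omega\le\epsilon^8$ now gives
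\begin{equation}\label{eq:aon}
\int\omega\Upsilon\lesssim\frac{\bar\cA}{KN}.
\end{equation}

\emph{Step 3: Little entropy remains when one bit is known.} Let $T_t$ contain each coordinate independently with probability $t$. The chain rule in a random order gives
\[
\E[\Phi|Y=y]=\sum_k\int_0^1H(X_k\mid T_t,X_{T_t\setminus k},Y=y)\,dt.
\]
The integrand is $\lesssim1-\mu_k(y)^2+N^{-10}$. Its mean is $\lesssim M(u+\lambda^3t)+N^{-10}$. Indeed, the channel $W_{\sigma,u+\lambda^3t}=(1-t)W_{\sigma,u}+tW_{\sigma,u+\lambda^3}$ can be simulated from $Y$ and the revealed bits. Moreover $M(a)\lesssim H(a)\le N^{-10}$. Hence
\[
\int\E[\mu_i^2\Phi]\lesssim N\iint_{-a\le u\le u'\le a}\min(\Upsilon(u),M(u'))\,du\,du'+N^{-9}.
\]
The region $u'\le|u|$ contributes at most $2\int\omega\Upsilon$ to the double integral. The rest contributes at most $(\int\sqrt\Upsilon)(\int_0^a\sqrt M)$. Since $\int\omega^{-1}=O(m)$, Cauchy--Schwarz with~\eqref{eq:tails} and~\eqref{eq:aon} yields
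\begin{equation}\label{eq:known}
\int\E[\mu_i^2\Phi]\lesssim\bar\cA/\sqrt K.
\end{equation}

\emph{Step 4: The area identity.} As a function of $Z_i$, $\Phi$ is a constant plus $\ln\frac{1+g_iZ_i}{1+Z_i}$, and this term is $\lesssim1$ in absolute value. So $\Var\Phi\lesssim N$ by the Efron--Stein inequality. Put $\Gamma(g)=\int(1+t)\ln(1+gt)\,\nu(dt)$. Differentiating the product law of $Z$ gives $\partial_uD=N\E\Gamma(g_i)$ and
\[
\big|\partial_u\Var\Phi-2N\Cov(\Phi,\Gamma(g_i))\big|\lesssim N.
\]
The function $\Gamma$ is Lipschitz, with $\Gamma(0)=0$ and $\Gamma(1)=1$. Since $\E g_i^3=\E g_i^4$, we get $\E(\Gamma(g_i)-\mu_i^2)^2=O(\theta)$. Also $\E\mu_i^2\ge\E J_\nu(\mu_i)=\partial_uD/N$. Therefore
\[
\frac{\partial_u\Var\Phi}{2N}+\frac{H\,\partial_uD}N-\E[\mu_i^2\Phi]\lesssim1+\sqrt{N\theta}.
\]

We now integrate in $u$. The right side has integral $\lesssim\sqrt a\,\bar\cA$. Since $a$ is sufficient, $H(a)$ and $D(-a)$ are at most $N^{-10}$. With $D=H+Nu$, this gives $\int H\,\partial_uD=N\cA+O(1)$. At $u=-a$, we have $|\Psi|\lesssim N$ and $\E|\Psi|\le3N^{-5}$ by~\eqref{eq:HD}, so $\Var\Phi\le N(V+O(\lambda))$. Using~\eqref{eq:known},
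\[
\cA\le V/2+O(\lambda)+\lambda^{-O(1)}a^{1/36}\bar\cA.
\]
For a small enough absolute $c_1$, it follows that $\cA\le V/2+O(\lambda)$.

\emph{Step 5: A pointwise bound.} Let $\Xi$ be a standard Gaussian and put $e(u)=H(u)-\E(\sqrt{NV}\,\Xi-Nu)_+$. Step 4 says that $\int e\le O(\lambda)$. By~\eqref{eq:HD} and $\Phi\ge0$, we have $H\ge\E(NR-\imath)_+-1$. So the Berry--Esseen theorem in Wasserstein distance gives $e\ge-O(\lambda\sqrt N)$. For $|u|\ge m/\sqrt N$, the bound $H\ge(-Nu)_+$ gives $e\ge-1/N$. Thus $\int e_+=O(m\lambda)$.

Since $e$ is $N$-Lipschitz, $e(u_0)\le O(\sqrt{m\lambda N})=o(a^{c_1}\sqrt N)$. Applying the Berry--Esseen theorem to $W$ completes the proof.
\end{proof}

\subsection{RM Codes Achieve the Normal Approximation}

Lemma~\ref{lem:area} is used twice. The first use improves its own hypothesis.

\begin{lem}\label{lem:poly}
There is an absolute $c_2>0$ such that $a=N^{-c_2}$ is sufficient.
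\end{lem}
\begin{proof}
Lemma~\ref{lem:area} with $a=2^{-m^{1/3}}$ shows that $H=D=O(\sqrt N)$ on admissible sets when $C=R$. If also $|Y_i|\le1-1/N$, then $\Phi$ and $\Psi$ are functions of $Z$ with differences $O(m)$. By McDiarmid's inequality, each exceeds $N^{0.7}$ with probability at most $e^{-N^{0.3}}$. Take $b'$ from Lemma~\ref{lem:count} with $b=0.1$, and let $c_2=b'/2$.

Suppose $C=R+a$. Erasing with probability $a/C$ brings the capacity to $R$. On the erased channel, list the codewords whose posterior probability is at least $e^{-N^{0.7}}$. Lemma~\ref{lem:list} gives $P_B\le2N^{-20}$, and Fano's inequality gives $H\le N^{-10}$.

Suppose $C=R-a$. Dilate the measure $W$ by $1/\rho$ to get a channel of capacity $R$, with output $Y^+$. Here $ca/m\le1-\rho\le O(a)$, so $|Y_i^+|\le1-\sqrt a/2$. Fix the output magnitudes and view the densities as functions of uniform signs. The original density $f$ is obtained from $f(Y^+)$ by the noise operator, which multiplies the Fourier coefficient indexed by $x$ by $\rho^{|x|}$.

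Let $F=f(Y^+)\mathbf 1\{\ln f(Y^+)\le N^{0.7}\}$. This function is invariant under the code, so its coefficients vanish outside the dual code. They are at most one in absolute value, and their squares sum to at most $e^{N^{0.7}}$. With $d=N^{0.9}$ and a sum over dual codewords, averaging over the magnitudes gives
\[
\|f-1\|_1\le2e^{-N^{0.3}}+\Big(\sum_{0<|x|\le d}\rho^{2|x|}+\rho^{2d}e^{N^{0.7}}\Big)^{1/2}\le N^{-20},
\]
by Lemma~\ref{lem:count}. Since $f\le2^N$, we conclude that $D\le N^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every code satisfies $P_B\ge\Prb(\imath\le NR-\ln N)-1/N$, by the information-spectrum converse (see~\cite{PPV}). The Berry--Esseen theorem then gives the lower bound.

For the upper bound, first let $|C-R|\le m/\sqrt N$, and put $c_3=c_1c_2$. Erase outputs with probability $\eta=N^{-1/2-c_3/4}$. On the erased channel, $\Phi=(NR-\imath)_++\min(\Phi,\Psi)$. Lemmas~\ref{lem:area} and~\ref{lem:poly}, with~\eqref{eq:HD}, give
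\[
\E\min(\Phi,\Psi)_+\le N^{1/2-c_3}+1.
\]
For $\ell=N^{1/2-c_3/2}$, Markov's inequality yields $\Prb(\Phi>\ell)\le\Prb(\imath<NR)+2N^{-c_3/2}$. By the Berry--Esseen theorem, this is
\[
Q\big(\sqrt{N/V}\,(C-R)\big)+O(N^{-c_3/4}),
\]
where $C$ and $V$ belong to the original channel. Lemma~\ref{lem:list}, applied to the codewords of posterior probability at least $e^{-\ell}$, gives the required bound.

If $C-R<-m/\sqrt N$, the upper bound is trivial. If $m/\sqrt N<C-R\le2^{-m^{1/3}}$, erase outputs until the gap is $m/\sqrt N$. The channel stays in an admissible set, so the first case applies. Larger gaps are covered by Theorem~\ref{thm:gap}. There, a code of very small rate is first enlarged to an RM code of small moderate rate, which cannot decrease $P_B$. Any $c<c_3/4$ therefore works.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Reed--Muller Codes}

\begin{proof}[Proof of Lemma~\ref{lem:foot}]
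Order the multilinear monomials by degree and then lexicographically. The leading monomials of the functions supported on $A$ form a family $\mathcal U$ of size $|A|$. Multiplication by a variable shows that $\mathcal U$ is closed upward. Its densities $\alpha_d$ in degree $d$ are therefore nondecreasing. With $\pi_d=\binom md/N$, we have $\kappa_t(A)=N\ln2\sum_{d\le t}\pi_d\alpha_d$. This proves~\eqref{eq:layers}. Furthermore,
\[
\frac{R|A|-\kappa(A)}{N}=\ln2\sum_{d\le r<d'}\pi_d\pi_{d'}(\alpha_{d'}-\alpha_d)\ge\min(R,\ln2-R)\sum_d\min(\pi_d,\pi_{d+1})(\alpha_{d+1}-\alpha_d).
\]
The edge boundary of $\mathcal U$ in the cube has size $N\sum_d(m-d)\pi_d(\alpha_{d+1}-\alpha_d)$. By the Poincar\'e inequality, it is at least $|A|(N-|A|)/N$. Since $(m-d)\pi_d\le m\min(\pi_d,\pi_{d+1})$, we obtain~\eqref{eq:surface}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
All nonzero weights exceed $N^{0.4}$. For $N^{0.4}\le w\le N^{1-b}$, choose $i$ with $4w\le2^{m-i}<8w$. Take a binary codeword of weight at most $w$, and sum it over the cosets of a random $i$-dimensional subspace. The result is a word of $\mathrm{RM}(r-i,m-i)$. At any given point, it agrees with the original word with probability at least $3/4$. By Hoeffding's inequality, some choice of $8m$ subspaces recovers the whole word by majority vote.

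Since $i\ge bm-3$, we have $r-i\le(m-i)/2-bm/3$. The smaller code thus has dimension at most $8we^{-2b^2m/9}$. So the binary logarithm of the number of words of weight at most $w$ is at most $8m(m^2+8we^{-2b^2m/9})$. For small $b'$ this is below $N^{-b'}w/2$. Summing over $w$ proves the lemma.
\end{proof}

\subsection{Preliminary Results}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(i) Let $\phi(\beta)=C$ and $\varrho(t)=\mu\artanh(\mu t)/\artanh t$. Equality of the capacities gives
\[
J_B(\mu)-J_W(\mu)=\int\!\!\int_\beta^{|y|}(\varrho(\beta)-\varrho(t))\,\phi'(t)\,dt\,W(dy).
\]
Now $\varrho(t)$ is the mean of $\mu^{2k}$ under the law $p_k\propto t^{2k}/(2k-1)$. Hence
\[
\varrho'(t)=\tfrac2t\Cov(k,\mu^{2k})\le-\tfrac2tp_1p_2\,\mu^2(1-\mu^2).
\]
This proves nonnegativity. On an admissible set, $|y|$ differs from $\beta$ by at least a constant with at least constant probability, which gives the strict bound.

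(ii) Start with $W_\lambda=(1-\lambda)W+\lambda B$. Replace $y$ by $(1-3\lambda^3)y+\lambda^3\xi$, where $\xi$ is uniform on $[-1,1]$. This changes the capacity by $O(\lambda^3\ln(1/\lambda))$. Then mix in, with weight $\lambda^2$, a channel whose density on $[-1+\lambda^3,1-\lambda^3]$ lies between two positive constants. The capacities of such channels cover a neighborhood of $C$, so we can restore the capacity exactly. The result $W'$ has the stated density, distance and dispersion.

Let $\delta_k$ be the $2k$-th moment of $W'$ minus that of $W_\lambda$. The replacement does not increase $|y|$ when $|y|\ge1/3$, so $\delta_k\le O(\lambda^2/k)$. Equality of the capacities and $0\le\mu^2-\mu^{2k}\le k\mu^2(1-\mu^2)$ give
\[
J_{W'}(\mu)-J_{W_\lambda}(\mu)=-\sum_k\frac{\delta_k(\mu^2-\mu^{2k})}{2k(2k-1)}\ge-O(\lambda^2)\mu^2(1-\mu^2).
\]
By (i), $J_{W_\lambda}-J_W\ge c\lambda\mu^2(1-\mu^2)$, and the claim follows.
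\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poinc}]
Write $\nabla_kg(z)=g(z^{(k)})-g(z)$. On the uniform cube, every real function satisfies $\E|g-\E g|=O(\E\|\nabla g\|_2)$, with an absolute constant~\cite{Tal,BL}. This extends to the biased cube: condition on two independent samples and choose between their entries with uniform signs.

Apply it to $g(z)=\E F(z^\tau)$, noting that $\E|F-g|\le\E|F(Z)-F(Z^\tau)|$. Fix $z$ and a unit vector $w$. The entries with $|w_k|>\sqrt\tau$ contribute at most $\tau^{-1/2}\E\max_k|\nabla_kF(z^\tau)|$ to $\langle w,\nabla g(z)\rangle$.

For the other entries, let $\xi_k$ indicate that $z_k^\tau\ne z_k$. Its mean $p_k$ lies in $[\delta\tau,\tau]$, and
\[
\nabla_kg(z)=\frac{1-\tau}{p_k(1-p_k)}\E[(F(z^\tau)-F(z))(\xi_k-p_k)].
\]
Their contribution is thus $(\delta\sqrt\tau)^{-1}\E[(F(z^\tau)-F(z))\Xi]$. Here $\Xi$ is a sum of independent centered terms, each bounded by one, with total variance at most one. Hence $\E e^{|\Xi|}\le2e$. Using $|\Xi|\le t+e^{|\Xi|-t}$, maximizing over $w$ and averaging over $z$ completes the proof.
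\end{proof}

\begin{thebibliography}{99}
\bibitem{KKM} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{RP} G. Reeves and H. D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' arXiv:2110.14631.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{AS} E. Abbe and C. Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' arXiv:2304.02509.
\bibitem{ASSV} E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, ``Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity,'' arXiv:2411.13493.
\bibitem{Pf} H. D. Pfister, ``Yet another proof that Reed--Muller codes achieve capacity,'' arXiv:2612.50946.
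\bibitem{TZ} J.-P. Tillich and G. Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' \emph{Combin. Probab. Comput.}, 2000.
\bibitem{HKOPU} H. Hassani, S. Kudekar, O. Ordentlich, Y. Polyanskiy and R. Urbanke, ``Almost optimal scaling of Reed--Muller codes on BEC and BSC channels,'' arXiv:1801.09481.
\bibitem{HKMU} H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, ``Optimal finite-length scaling for Reed--Muller codes on the BEC,'' arXiv:2612.22719.
\bibitem{Wei} V. K. Wei, ``Generalized Hamming weights for linear codes,'' \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem{KLP} T. Kaufman, S. Lovett and E. Porat, ``Weight distribution and list-decoding size of Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{KKM2} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister and R. Urbanke, ``Comparing the bit-MAP and block-MAP decoding thresholds of Reed--Muller codes on BMS channels,'' arXiv:1601.06048.
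\bibitem{WZ} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\bibitem{Tal} M. Talagrand, ``Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem,'' \emph{Geom. Funct. Anal.}, 1993.
\bibitem{Pis} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' \emph{Lecture Notes in Math.}, vol. 1206, 1986.
\bibitem{El} R. Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, 2018.
\bibitem{CF} D. J. Costello and G. D. Forney, ``Channel coding: The road to channel capacity,'' \emph{Proc. IEEE}, 2007.
\bibitem{BL} L. Ben Efraim and F. Lust-Piquard, ``Poincar\'e type inequalities on the discrete cube and in the CAR algebra,'' \emph{Probab. Theory Related Fields}, 2008.
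\end{thebibliography}
\end{document}
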